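# Support detection without minimum separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one prescribed point source can be located from noisy Fourier data with cut-off frequency $f_c$ when the other sources have arbitrary positions and amplitudes. The optimal error is governed by an explicit function of the support, up to a numerical factor in $f_c$, and a regularized Capon estimator attains it at all sources simultaneously. In particular, we characterize the sources that can be located as accurately as if they were alone.

## 1. Introduction

When a collection of point sources is observed through a low-pass system, some may be easy to locate while others sit in clusters that cannot be resolved. To study this situation, let

$$x=\sum_{t_j\in T}a_j\delta_{t_j}$$

have complex amplitudes and finite nonempty support $T$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, with wrap-around distance $|t-t'|$. We observe the $n=2f_c+1$ numbers

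$$y(k)=\sum_j a_je^{-i2\pi kt_j}+z(k),\qquad |k|\le f_c,\qquad \|z\|_2\le\delta, \tag{1.1}$$

or $y=\mathcal F_nx+z$ for short. We assume $\delta>0$ and set $\lambda_c=1/f_c$, $d=f_c+1$ and $\epsilon=\delta/\sqrt d$. For a lone spike of amplitude $a$, the best possible location error is of order $\lambda_c\epsilon/|a|$.

Fernandez-Granda [1], building on [2], showed that total-variation minimization locates each spike with an error that does not involve the other amplitudes. His tool is a low-pass polynomial, bounded by one, that equals one at the chosen spike and vanishes at all the others. The conclusion concerns a single spike, but the hypothesis requires every pair of spikes to be $2\lambda_c$ apart. This suggests two questions: *What must the rest of the support look like for that polynomial to exist? When it does not exist, how much accuracy is lost at the chosen spike?* Both are answered by the following quantity.

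**Definition 1.1 (Crowding factor).** Fix $\tau\in\mathbb T$ and $\rho>0$, and let $S=T\setminus\{\tau\}$. For $s\in S$, let $N_\rho(s)$ be the largest integer $m$ such that at least $m$ points of $S$, including $s$, lie within distance $m/\rho$ of $s$. Let $R_\rho$ be the least $R\ge0$ for which

$$\sum_{s\in S}\frac{N_\rho(s)}{\max\{R,|s-\tau|\}^2}\le\rho^2. \tag{1.2}$$

The crowding factor at $\tau$ is

$$\Phi_\rho(\tau)=\prod_{s\in S}\max\Big\{1,\frac{R_\rho}{|s-\tau|}\Big\}.$$

All three quantities are nonincreasing in $\rho$. Moreover, $\Phi_\rho(\tau)=1$ if and only if

$$\sum_{s\in S}\frac{N_\rho(s)}{|s-\tau|^2}\le\rho^2. \tag{1.3}$$

A minimum separation of $4/\rho$ gives $N_\rho\equiv1$ and implies (1.3). For tight clusters of sizes $m_l$ at distances $d_l$ from $\tau$, too far apart to be counted together, the condition becomes $\sum_l(m_l/d_l)^2\le\rho^2$.

Without separation, total-variation minimization can fail even on noiseless data [3]. We use instead regularized versions of the estimators of Capon [4] and of Li and Stoica [5]. Write $e(t)=e^{i2\pi t}$, and let $\mathcal P_L$ be the space of polynomials $p(t)=\sum_{k=0}^Lp_ke(kt)$, identified with their coefficient vectors. Set $A=(y(l-k))_{l,k=0}^{f_c}$ and $\mathbf u_t=(e(-kt))_{k=0}^{f_c}$. For $p\in\mathcal P_{f_c}$ and $\alpha\in\mathbb C$, define

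$$\mathcal E_t(p,\alpha)=\big(d\,\|p\|_2^2+\delta^{-2}\|Ap-\alpha\mathbf u_t\|_2^2\big)^{1/2},$$

$$G(t)=\epsilon\min_{p(t)=1}\mathcal E_t(p,0)=\epsilon\,\big(\mathbf u_t^*(dI+\delta^{-2}A^*A)^{-1}\mathbf u_t\big)^{-1/2}.$$

The estimated support $\widehat T$ is the set of local maxima of $G$, taken to be empty if $G$ is constant. It has at most $f_c$ elements, because $G^{-2}$ is a trigonometric polynomial of degree at most $f_c$. The amplitude estimate $\hat a(t)$ is the value of $\alpha$ at the minimizer of $\mathcal E_t(p,\alpha)$ subject to $p(t)=1$. The only inputs are $y$ and $\delta$.

**Theorem 1.2.** *There are positive numerical constants $C_0,C_1,C_2,c_1$ with the following property. Assume (1.1) and $f_c\ge2C_0|T|$. For $\tau\in\mathbb T$, put $a=x(\{\tau\})$, $\rho=f_c/C_0$, $\Phi=\Phi_\rho(\tau)$ and*

$$\Gamma=1+\sum_{s\in S:\ |s-\tau|<R_\rho}\frac{\lambda_c}{|s-\tau|},\qquad W=\{t:|t-\tau|\le c_1\lambda_c/\Gamma\}.$$

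*(i) If $|a|\ge C_1\Gamma\Phi^2\epsilon$, then every maximizer $\hat t$ of $G$ over $W$ belongs to $\widehat T$ and obeys*

$$|\hat t-\tau|\le C_2\,\Phi^2\,\frac{\lambda_c\epsilon}{|a|},\qquad|\hat a(\hat t)-a|\le C_2\Phi^4\epsilon.$$

*(ii) We have $G(\tau)\ge|a|/(3\Phi)$, and $G(t)\le C_2\Phi\epsilon\lambda_c/|t-\tau|$ for $t\in W\setminus\{\tau\}$. If $a=0$, then $G\le C_2\Phi\epsilon$ on $W$.*

*(iii) Conversely, given $T$, $\tau\in T$ and $a\ne0$, there is a signal $x_0$ supported in $T$, with amplitude $a$ at $\tau$, for which the following holds. For all small enough $\delta$, some signal $x_\theta$ supported in $T+\theta$, with amplitude $a+O(\delta)$ at $\tau+\theta$, satisfies*

$$\|\mathcal F_n(x_\theta-x_0)\|_2\le\delta,\qquad\theta\ge c_1\,\Phi_{C_0f_c}(\tau)^2\,\frac{\lambda_c\epsilon}{|a|}.$$

The two signals in (iii) can produce the same data, so any method misplaces the spike by at least $\theta/2$ for one of them. This is true even if the method knows the support up to translation. The location bound in (i) is therefore optimal at every spike of every support, up to a numerical factor in the cut-off frequency. Property (ii) limits the height of spurious peaks.

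Behind this result is a two-sided estimate for the polynomial of [1].

**Theorem 1.3.** *Assume $f_c\ge2C_0|T|$. Let $\kappa(\tau)$ be the least supremum norm of a trigonometric polynomial with frequencies $|k|\le f_c$ that equals one at $\tau$ and vanishes on $T\setminus\{\tau\}$. Then*

$$\Phi_{C_0f_c}(\tau)\le\kappa(\tau)\le\Phi_{f_c/C_0}(\tau).$$

Thus (1.3), with $\rho$ comparable to $f_c$, is necessary and sufficient for a polynomial bounded by one to exist.

One might guess that only the distances from $\tau$ matter. A minimum separation of $2\Delta$ puts the $l$th nearest neighbor of $\tau$ at distance at least $l\Delta$, so this weaker condition might be expected to suffice when $f_c$ is a large multiple of $1/\Delta$. It falls short by exactly the square root of a logarithm.

**Corollary 1.4.** *(a) Suppose that $S\neq\emptyset$ and that, for every $l$, the $l$th nearest point of $S$ is at distance at least $l\Delta$ from $\tau$. Then $\Phi_\rho(\tau)=1$ for $\rho\ge2\sqrt{1+\log|S|}/\Delta$.*

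*(b) For every integer $J\ge2$ and every $\Delta\le2^{-J-2}$, there is such a set with $|S|=2^J-1$ and $\Phi_\rho(\tau)\ge(4/3)^{\sqrt{|S|}/3}$ for all $\rho\le\sqrt J/(5\Delta)$.*

*(c) If the points of $T$ are independent and uniform, each satisfies $\Phi_\rho(t_j)=1$ with probability at least $1-8|T|/\rho$.*

By (c), a cut-off proportional to $|T|$ gives lone-spike accuracy at most spikes of a random support, whatever the other amplitudes. A minimum-separation condition would require a cut-off of order $|T|^2$.

The closest earlier result is due to Batenkov, Goldman and Yomdin [6]. They find minimax rates for one nearly uniform cluster accompanied by separated spikes, and show that the separated spikes remain stable. Their constants depend on the number of spikes, and the noise must be small enough to resolve the cluster. Theorem 1.2 has none of these restrictions. For a single cluster of $m$ spikes with spacing $\Delta\ll\lambda_c$, it gives their location factor $(f_c\Delta)^{-(2m-2)}$ and their noise threshold $(f_c\Delta)^{2m-1}$. Bayes risks for a cluster with a fixed number of sources are obtained in [7]. Interpolating polynomials are used in [8], [9] to bound the smallest singular value of clustered and multiscale Fourier matrices. That quantity reflects the worst spike, so it does not give a criterion for a prescribed one.

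We have not optimized $C_0$, so the explicit constant $2$ of [1] is not recovered. The amplitude bound in (i) has the optimal order when $\Phi$ is bounded, but inside a cluster it is weaker than the rate in [6].

Condition (1.3) is a finite, quantitative relative of the Beurling–Malliavin density condition [10]. The main work is to construct a polynomial from it with constants independent of $T$. We borrow two ideas from that theory: Nazarov's device of attaching tails to intervals [11], and the passage through an inner function with controlled derivative, as in [12]. No theorem from these works is needed.

## 2. Proof of Theorems 1.2 and 1.3

By translation we take $\tau=0$. The letters $C,c$ denote positive numerical constants that may change from line to line. We use Bernstein's inequality $\|p'\|_\infty\le2\pi L\|p\|_\infty$, valid for polynomials with frequencies in $[-L,L]$. The theorems follow from two lemmas, proved in Sections 2.1 and 2.2.

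**Lemma 2.1.** *If $\rho\ge2|T|$, there is $q\in\mathcal P_L$ with $L\le C\rho$ such that $q(0)=1$, $q$ vanishes on $S$, and $\|q\|_\infty\le\Phi_\rho(0)$. In addition,*

$$|q(t)|\ge\tfrac12\qquad\text{whenever}\qquad|t|\Big(\rho+\sum_{s\in S:\ |s|<R_\rho}\frac1{|s|}\Big)\le c.$$

**Lemma 2.2.** *There is a numerical constant $K$ with the following property. If $L\ge1$ and $q\in\mathcal P_L$ has $q(0)=1$ and a zero of order at least $\mu\ge1$ at each point of $S$, then $\|q\|_\infty\ge\Phi_{KL}(0)^\mu$.*

Choose $C_0\ge\max\{2,2K\}$ so large that Lemma 2.1 with $\rho=f_c/C_0$ gives degree at most $f_c/2$. This proves the upper bound in Theorem 1.3. For the lower bound, multiply the polynomial by $e(f_ct)$ and apply Lemma 2.2.

We turn to Theorem 1.2. With $q$ from Lemma 2.1 and $\ell=\lfloor f_c/4\rfloor$, define two elements of $\mathcal P_{f_c}$:

$$p_0(t)=\frac{q(t)}{\ell+1}\sum_{k=0}^{\ell}e(kt),\qquad p_1(t)=(1-e(\ell t))\,p_0(t).$$

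The first equals one at $0$ and vanishes on $S$. The second vanishes on all of $T$. We have $\|p_0\|_\infty\le\Phi$, and Parseval's identity gives $\sqrt d\,\|p_0\|_2\le2\Phi$ and $\sqrt d\,\|p_1\|_2\le4\Phi$. If $c_1$ is small enough, then

$$|p_0(t)|\ge1/4,\qquad|p_1(t)|\ge f_c|t|/8\qquad(t\in W). \tag{2.1}$$

The data matrix is $A=\sum_ja_j\mathbf u_{t_j}\mathbf u_{t_j}^*+Z$, where $\mathbf u_t^*p=p(t)$. Each $z(k)$ occurs at most $d$ times in $Z$, so $\|Z\|\le\sqrt d\,\delta$.

Since $Ap_1=Zp_1$, we have $\mathcal E_t(p_1,0)\le4\sqrt2\,\Phi$. Using $p_1/p_1(t)$ in the definition of $G$ gives

$$G(t)\le46\,\Phi\epsilon\lambda_c/|t|\qquad(t\in W,\ t\ne0). \tag{2.2}$$

If $a=0$, the same argument with $p_0$ gives $G\le12\Phi\epsilon$ on $W$.

For arbitrary $p,\alpha,t$,

$$\langle Ap-\alpha\mathbf u_t,p_0\rangle=a\,p(0)-\alpha\overline{p_0(t)}+\langle Zp,p_0\rangle.$$

The other amplitudes do not appear on the right. By the Cauchy–Schwarz inequality,

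$$\big|a\,p(0)-\alpha\overline{p_0(t)}\big|\le3\Phi\epsilon\,\mathcal E_t(p,\alpha). \tag{2.3}$$

Taking $t=0$ and $\alpha=0$ yields $G(0)\ge|a|/(3\Phi)$, which completes (ii).

To prove (i), put $r=139\,\Phi^2\epsilon\lambda_c/|a|$. For large $C_1$ we have $[-r,r]\subset W$. By (2.2), $G(t)<G(0)$ at all points of $W$ with $|t|\ge r$. Hence $|\hat t|<r$, and $\hat t$ is a local maximum of $G$.

For the amplitude, note that

$$Ap_0-a\mathbf u_{\hat t}=a(\mathbf u_0-\mathbf u_{\hat t})+Zp_0,\qquad\|\mathbf u_0-\mathbf u_{\hat t}\|_2\le2\pi f_cr\sqrt d.$$

The feasible pair $(p_0,a)/p_0(\hat t)$ therefore has $\mathcal E_{\hat t}\le C\Phi^2$. The minimizer $(\hat p,\hat a)$ obeys the same bound, and in particular $\|\hat p\|_\infty\le\sqrt d\,\|\hat p\|_2\le C\Phi^2$. Bernstein's inequality gives

$$|a|\,|\hat p(0)-1|\le C\Phi^4\epsilon,\qquad|a|\,|p_0(\hat t)-1|\le C\Phi^3\epsilon.$$

Together with (2.3), these imply $|a-\hat a|\,|p_0(\hat t)|\le C\Phi^4\epsilon$. Now (2.1) completes (i).

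To prove (iii), let $\psi(t)=\mathcal F_n\delta_t$. Let $w$ be the component of $\psi'(0)$ orthogonal to $\psi(0)$ and to all $\psi(s),\psi'(s)$ with $s\in S$. It is nonzero by Hermite interpolation, since $2|T|\le n$. We can write

$$w=\sum_{t_j\in T}\big(\alpha_j\psi(t_j)+\beta_j\psi'(t_j)\big),\qquad\beta_j=1\text{ when }t_j=0.$$

The polynomial $g(t)=\langle\psi(t),w\rangle$ has double zeros on $S$. It also satisfies $g(0)=0$, $g'(0)=\|w\|_2^2$ and $\|g\|_\infty\le\sqrt n\|w\|_2$. Apply Lemma 2.2 with $\mu=2$ to

$$\frac{2\pi i\,e(f_ct)\,g(t)}{\|w\|_2^2\,(e(t)-1)}\in\mathcal P_{2f_c}.$$

Since $|g(t)|\le2\pi f_c|t|\,\|g\|_\infty$ and $|e(t)-1|\ge4|t|$, we obtain

$$\Phi_{C_0f_c}(0)^2\le\pi^2f_c\sqrt n/\|w\|_2.$$

Set $x_\theta=a\sum_j(\beta_j+\theta\alpha_j)\delta_{t_j+\theta}$. Then $\mathcal F_n(x_\theta-x_0)=a\theta w+O(\theta^2)$, and the choice $\theta=\delta/(2|a|\|w\|_2)$ proves (iii). ∎

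The remaining proofs use two elementary facts, valid for any finite set $S$ and any $\rho$. Put $r_s=N_\rho(s)/\rho$ and $I_s=\{t:|t-s|\le r_s\}$.

- **Counting.** For $u\ge r_s$, at most $\rho u$ points of $S$ lie within distance $u$ of $s$. Indeed, a count $m>\rho u$ would imply $N_\rho(s)\ge m>\rho r_s$.
- **Covering.** There is $V\subset S$ such that the arcs $I_v$, $v\in V$, are disjoint and each $s\in S$ can be assigned to some $v\in V$ with $r_s\le r_v$ and $|s-v|\le2r_v$. To obtain $V$, select disjoint arcs greedily in order of decreasing radius.

### 2.1. Proof of Lemma 2.1

Write $R=R_\rho$ and $S'=\{s\in S:|s|\ge R\}$. By (1.2),

$$\sum_{s\in S'}N_\rho(s)/|s|^2\le\rho^2. \tag{2.4}$$

We first show that zeros can be placed on $S'$ at no cost in supremum norm. The next lemma spreads each point of $S'$ over a suitable width so that the total density is $O(\rho)$.

**Lemma 2.3.** *There are numbers $0<h_s\le|s|$, $s\in S'$, such that*

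$$\sum_{s\in S'}\frac{h_s}{(h_s+|t-s|)^2}\le C\rho\qquad\text{for all }t\in\mathbb T.$$

*Proof.* If numbers $D_s\ge D>0$ satisfy $\#\{s:D_s\le u\}\le Bu$ for all $u>0$, then for $\beta>1$,

$$\sum_sD_s^{-\beta}=\beta\int_D^\infty\frac{\#\{s:D_s\le u\}}{u^{\beta+1}}\,du\le\frac{\beta B}{\beta-1}D^{1-\beta}. \tag{2.5}$$

Split $S'$ into shells $S_j=\{s\in S':2^{-j-1}<|s|\le2^{-j}\}$ and put $w_j=\sum_{s\in S_j}N_\rho(s)$. Then (2.4) gives $\sum_j4^jw_j\le\rho^2$.

Fix a nonempty shell. Define the radii $r_s$ and the covering set $V$ as above, but with $(S_j,2\rho)$ in place of $(S,\rho)$. The arc $I_v$ contains at least $m_v=2\rho r_v$ points of $S_j$. Their mutual distances are at most $m_v/\rho$, so each has $N_\rho\ge m_v$ in the original set $S$. Since the arcs are disjoint,

$$4\rho^2\sum_{v\in V}r_v^2\le w_j\le4^{-j}\rho^2. \tag{2.6}$$

Define

$$h(t)=\max_{v\in V}\frac{r_v^3}{(r_v+|t-v|)^2},\qquad h_s=h(s)\quad(s\in S_j).$$

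The covering property and (2.6) give $r_s/9\le h_s\le2^{-j-1}<|s|$. The counting property and (2.5) give

$$\sum_{s\in S_j}h_s\le\sum_{v\in V}r_v^3\sum_{s\in S_j}(r_v+|s-v|)^{-2}\le4\rho\sum_{v\in V}r_v^2\le w_j/\rho. \tag{2.7}$$

Next we claim that, for all $t,t'$,

$$h(t)\ge\frac{h(t')^3}{(h(t')+|t-t'|)^2}. \tag{2.8}$$

Let $v$ attain the maximum at $t'$ and put $b=r_v+|t'-v|$. The triangle inequality gives $h(t)\ge h(t')(1+|t-t'|/b)^{-2}$, and the claim follows because $b\ge h(t')$.

Fix $t$ and let $D_s=h_s+|t-s|$ for $s\in S_j$. These numbers have three properties.

- By (2.8), $h_s\le h(t)^{1/3}D_s^{2/3}$.
- We have $D_s\ge h(t)/4$. This is clear if $|t-s|\ge h(t)$. Otherwise it follows from (2.8) with the two points exchanged.
- We have $\#\{s:D_s\le u\}\le18\rho u$. Indeed, any member $s_0$ of this set has $r_{s_0}\le9u$, and all other members are within $2u$ of $s_0$.

Consequently (2.5) yields

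$$\sum_{s\in S_j}\frac{h_s}{D_s^2}\le h(t)^{1/3}\sum_{s\in S_j}D_s^{-4/3}\le C\rho. \tag{2.9}$$

It remains to sum over the shells. The points with $|t-s|<|s|/2$ lie in at most three shells, to which we apply (2.9). By (2.7), all other points together contribute at most

$$4\sum_{s\in S'}h_s/|s|^2\le16\sum_j4^jw_j/\rho\le16\rho.\qquad∎$$

In the next lemma we regard elements of $\mathcal P_L$ as polynomials in $\zeta=e(t)$.

**Lemma 2.4.** *Let $\Theta$ be a finite Blaschke product with $|\Theta'|\le D$ on the unit circle, where $D\ge1$. Let $L=\lceil256D\rceil$. Then some polynomial $E$ of degree at most $L$ vanishes at the zeros of $\Theta$, with multiplicity, equals one at $\zeta=1$, and satisfies $|E|\le\sqrt2$ on the circle.*

*Proof.* Let $\mathcal M$ be the orthogonal complement of $\Theta H^2$ in the Hardy space $H^2$. Its elements are rational functions without poles in the closed disc. Take $g=\sum_{k\ge0}g_k\zeta^k\in\mathcal M$ of norm one.

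The function $\Theta\bar g$ has no negative frequencies. Hence $\langle\partial(\Theta\bar g),\Theta\bar g\rangle\ge0$, where $\partial=(2\pi i)^{-1}d/dt$. Since $\bar\Theta\,\partial\Theta=|\Theta'|$ on the circle, this gives a Bernstein-type inequality of the kind familiar for model spaces:

$$\sum_kk|g_k|^2\le\int_{\mathbb T}|\Theta'|\,|g|^2\,dt\le D.$$

Let $\Pi$ denote truncation to degree $L$, and let $Q=\sum_{k=0}^L\zeta^k$. Then $\|\Pi g\|_2^2\ge255/256$. Splitting the sum at $k=L/16$, we also get

$$|\langle\Pi g,Q\rangle|\le\sqrt{L/16+1}+4\sqrt D\le0.51\sqrt L.$$

The projection of $Q$ onto $\Pi\mathcal M$ therefore has squared norm at most $(L+1)/2$.

Let $E_0$ be $Q$ minus this projection. Then $\|E_0\|_2^2\ge(L+1)/2$, and the value of $E_0$ at $\zeta=1$ is $\langle E_0,Q\rangle=\|E_0\|_2^2$. Also $E_0\perp\mathcal M$, so $E_0\in\Theta H^2$. The polynomial $E=E_0/\|E_0\|_2^2$ has the required zeros and value, and $|E|\le\sqrt{L+1}\,\|E\|_2\le\sqrt2$. ∎

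For $s\in S'$, define

$$b_s(\zeta)=\frac{\xi_s(\zeta)-i\eta_s}{\xi_s(\zeta)+i\eta_s},\qquad\xi_s(\zeta)=\cot\pi s+i\frac{1+\zeta}{1-\zeta},\qquad\eta_s=\frac{h_s}{\sin^2\pi s}.$$

The function $\xi_s$ maps the disc onto the upper half-plane, and $\xi_s(e(t))=\cot\pi s-\cot\pi t$. Thus $b_s$ is an automorphism of the disc with $b_s(1)=1$ and $b_s(e(s))=-1$. Differentiation gives

$$|b_s'(e(t))|=\frac{h_s}{X^2+Y^2},\qquad X=|\sin\pi(t-s)|,\quad Y=h_s\Big|\frac{\sin\pi t}{\sin\pi s}\Big|.$$

From $2h_s\le|\sin\pi s|\le|\sin\pi t|+X$ we get $h_s\le Y+X/2$. Since also $|t-s|\le X/2$,

$$|b_s'(e(t))|\le\frac{2h_s}{(h_s+|t-s|)^2}.$$

By Lemma 2.3, we may apply Lemma 2.4 to $\Theta=\prod_{s\in S'}b_s$ with $D=C\rho$. Set

$$q_1=E\prod_{s\in S'}\frac{1+b_s}{2b_s}.$$

The poles of the product are cancelled by zeros of $E$, and each factor is finite at infinity. So $q_1$ is a polynomial of degree at most $L\le C\rho$. As a function of $t$, it equals one at $0$, vanishes on $S'$ and is bounded by $\sqrt2$.

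To remove the factor $\sqrt2$, note that $|q_1(t)q_1(-t)|^2$ is even and bounded by $4$. By Bernstein's inequality it is at most $1+CL^2t^2$. For $m\ge2$, the normalized Fejér kernel obeys

$$F_m(t)=\Big(\frac{\sin\pi mt}{m\sin\pi t}\Big)^2\le\frac1{1+cm^2t^2},\qquad|t|\le\tfrac12.$$

If $m$ is a large enough multiple of $L$, then $|q_1(t)q_1(-t)|^2F_m(t)$ is less than one for all $t\ne0$. Shifting its frequencies gives a polynomial $q_0\in\mathcal P_{L'}$, $L'\le C\rho$, that vanishes on $S'$ and has $q_0(0)=\|q_0\|_\infty=1$. If $R=0$, we take $q=q_0$.

Suppose $R>0$, and let $\nu=|S\setminus S'|$. Then $\nu<2\rho R$. Otherwise each of these $\nu$ points would have $N_\rho\ge\nu$, and (1.2) would force $\nu\le\rho R$. Also $R\le|S|/\rho\le1/2$. We give each $s\in S\setminus S'$ its own factor:

$$f_s(t)=\begin{cases}\dfrac{e(\ell t)-e(\ell s)}{1-e(\ell s)},\quad\ell=\Big\lceil\dfrac1{2R}\Big\rceil,&\text{if }|s|\le R/2,\\[3mm]e(\ell t)\,\dfrac{\cos2\pi\ell t-\cos2\pi\ell s}{1-\cos2\pi\ell s},\quad\ell=\Big\lceil\dfrac1{4|s|}\Big\rceil,&\text{if }R/2<|s|<R.\end{cases}$$

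In both cases $\ell\le1/R$, $f_s(0)=1$ and $f_s(s)=0$. In the first case $\ell|s|\le1/2$, so $\|f_s\|_\infty\le1/(2\ell|s|)\le R/|s|$. In the second, $\cos2\pi\ell s\le0$, so $\|f_s\|_\infty\le1$. The degrees add up to at most $2\nu/R\le4\rho$.

Thus $q=q_0\prod_sf_s$ has the required degree, zeros and norm. Finally, Bernstein's inequality gives $|q_0(t)-1|\le C\rho|t|$ and $|f_s(t)-1|\le4\pi|t|/|s|$, which imply the lower bound near the origin. ∎

### 2.2. Proof of Lemma 2.2

Put $\rho=KL$ with $K\ge12\pi e^2$, and let $R=R_\rho$ and $M=\|q\|_\infty$. If $R=0$ there is nothing to prove. Otherwise equality holds in (1.2). Since $|S|\le L$, the number $R$ and all the radii $r_s$ are at most $1/K$.

Let $P$ be the Poisson kernel of the disc at the point $\varrho=e^{-2\pi R}$, and let $\omega(t)=\max\{R,|t|\}$. Then

$$P(t)=\frac{\sinh2\pi R}{2(\sin^2\pi t+\sinh^2\pi R)}\ge\frac{cR}{\omega(t)^2}. \tag{2.10}$$

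Regard $q$ as a polynomial in $\zeta$. Removing its zeros at the origin and reflecting its other zeros in the open disc, we may assume that every zero $w$ has $|w|\ge1$, without changing $|q|$ on the circle. The identity

$$|\varrho-w|^2=\varrho|1-w|^2+(1-\varrho)(|w|^2-\varrho)$$

shows that $|\varrho-w|/|1-w|\ge\sqrt\varrho$. For $w=e(s)$ this ratio equals

$$\sqrt\varrho\,\Big(1+\frac{\sinh^2\pi R}{\sin^2\pi s}\Big)^{1/2}\ge\sqrt\varrho\,\max\{1,R/|s|\}.$$

Multiply over the zeros and apply the Poisson formula to $\log|q|$. With $U=\log(M/|q|)\ge0$, the result is

$$\log M\ge\mu\log\Phi_\rho(0)-\pi LR+\int_{\mathbb T}UP\,dt. \tag{2.11}$$

It suffices to show that $\int UP\ge c\rho R$ with $c$ independent of $K$, since we can then take $K\ge\pi/c$.

Let $s\in S$, $m=N_\rho(s)$ and $|t-s|\le5r_s$. There are $m$ zeros of $q$ within distance $6m/\rho$ of $t$. The remainder bound for polynomial interpolation and Bernstein's inequality give

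$$|q(t)|\le\frac{\|q^{(m)}\|_\infty}{m!}\Big(\frac{6m}\rho\Big)^m\le M\Big(\frac{12\pi e}K\Big)^m\le Me^{-m}.$$

Hence

$$U(t)\ge N_\rho(s)\qquad\text{for }|t-s|\le5r_s. \tag{2.12}$$

Suppose first that some $s$ has $r_s\ge\max\{R,|s|/4\}$. Then (2.12) gives $U\ge\rho R$ on $[-R,R]$, and (2.10) yields $\int UP\ge c\rho R$.

Otherwise $r_s<\max\{R,|s|/4\}$ for every $s$. This implies $\omega(s)/3\le\omega(t)\le3\omega(s)$ whenever $|t-s|\le2r_s$. Take a covering set $V$. By the counting property, at most $2\rho r_v$ points are assigned to each $v\in V$. Equality in (1.2), followed by (2.12), gives

$$\rho^2=\sum_{s\in S}\frac{N_\rho(s)}{\omega(s)^2}\le9\rho\sum_{v\in V}\frac{2r_vN_\rho(v)}{\omega(v)^2}\le81\rho\sum_{v\in V}\int_{I_v}\frac U{\omega^2}\,dt.$$

The arcs $I_v$ are disjoint, so (2.10) again yields $\int UP\ge c\rho R$. ∎

### 2.3. Proof of Corollary 1.4

(a) Take $\tau=0$. At most $u/\Delta$ points of $S$ lie within distance $u$ of the origin. Thus $m=N_\rho(s)$ satisfies $m\le(|s|+m/\rho)/\Delta$. Since $\rho\Delta\ge2$, this gives $N_\rho(s)\le2|s|/\Delta$. Therefore

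$$\sum_{s\in S}\frac{N_\rho(s)}{|s|^2}\le\frac2{\Delta^2}\sum_{l=1}^{|S|}\frac1l\le\rho^2.$$

(b) Take $\tau=0$ and let $S$ be the union of the blocks

$$B_j=\{2^{j+1}\Delta+l\Delta/\sqrt J:\ 0\le l<2^j\},\qquad0\le j<J.$$

The hypothesis of (a) holds, because the blocks up to $B_j$ contain fewer than $2^{j+1}$ points. The block $B_j$ lies in $[2\cdot2^j\Delta,\,3\cdot2^j\Delta]$ and has diameter at most $2^j/\rho$, so $N_\rho\ge2^j$ on it.

Each block with $2^{j+1}\Delta\ge R_\rho$ contributes at least $1/(9\Delta^2)$ to (1.2). There are therefore at most $9J/25<J/2$ such blocks, and $R_\rho>2^{\lfloor J/2\rfloor+1}\Delta$. The block with $j=\lfloor J/2\rfloor-1$ then lies within $3R_\rho/4$ of the origin. It has at least $\sqrt{|S|}/3$ points, each contributing a factor of at least $4/3$ to $\Phi_\rho(0)$.

(c) Condition on $S=T\setminus\{t_j\}$, so that $\tau=t_j$ is uniform. Each of the disjoint arcs $I_v$, $v\in V$, contains at least $\rho r_v$ points. By the covering property, $\bigcup_sI_s$ has measure at most $6\sum_vr_v\le6|S|/\rho$.

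Over the complement of this union, the integral in $\tau$ of the left side of (1.3) is at most $\sum_s2N_\rho(s)/r_s=2\rho|S|$. By Markov's inequality, (1.3) fails there on a set of measure at most $2|S|/\rho$. ∎
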